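# AN ASYMPTOTIC MINIMAX THEOREM FOR THE MANY ARMED BANDIT PROBLEM WITH DRIFTING PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider $K$ experiments, each with outcomes 0 and 1. At each of $n$ steps an experimenter performs one of them and sees its outcome only. Before the first step nature writes down a table $p=(p_t(i))$, where $p_t(i)$ is the probability of success of experiment $i$ at step $t$. The table is hidden and may vary arbitrarily with $t$. Given the table, the outcomes are independent.

Following Vogel [13], we express the loss of a strategy $s$ through the unconditional probabilities $\Pi_t(i)$ of choosing experiment $i$ at step $t$:

$$L(s,p)=\max_{i_1,\dots,i_n}\ \sum_{t=1}^n\Big(p_t(i_t)-\sum_i\Pi_t(i)p_t(i)\Big).\tag{1.1}$$

The maximum is over *comparison sequences* consisting of at most $S$ constant stretches. A table has *spread* at most $\gamma$, where $0<\gamma\le1$, if $|p_t(i)-p_t(j)|\le\gamma$ for all $t,i,j$. Let

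$$R_n(K,S,\gamma)=\inf_s\sup_pL(s,p),$$

the supremum being over tables of spread at most $\gamma$. The strategy may depend on $n,K,S,\gamma$.

For $\gamma=1$ this is the minimax regret of the nonstochastic bandit problem [2] against an oblivious adversary, with gains in $[0,1]$. Indeed, an observed gain can be replaced by the toss of a coin with that mean, and a table of probabilities is a mixture of tables of zeros and ones. The case $S=1$ is the ordinary problem, and $S>1$ is the problem of tracking the best experiment. If the table changes at most $S-1$ times, (1.1) compares the experimenter with the best experiment at every step.

For two experiments and a constant table, Vogel showed that the minimax loss has order $n^{1/2}$, and he bounded the constant from both sides. See [8] for exact constants in the symmetric case. The state of the general problem, as far as we know, is the following.

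- For $S=1$ the loss is at least $\frac1{20}(Kn)^{1/2}$ when $n\ge K$ [2], and at most $(2Kn)^{1/2}$ [9], [14].
- For general $S$, repeating the construction of [2] gives a lower bound of order $(SKn)^{1/2}$. The upper bounds exceed it by the square root of a logarithm [1], [2].
- The upper bounds for piecewise constant tables also contain logarithms [3], [5].

We treat the case in which $K$ and $n/(SK)$ are both at least $(\log n)^{100}$. In this range we remove the logarithm. When in addition $S\to\infty$ and the spread tends to zero, not too fast, we find the exact constant. For $S=1$ we halve the constant in the upper bound. We also show that, for $S\to\infty$, a logarithm is unavoidable if nature may react to the experimenter.

**2. Statement of the theorems.** We consider sequences of games in which $K,S,\gamma$ depend on $n$. We write $\lambda=\log n$ and assume throughout that $n\to\infty$ and

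$$K\ge\lambda^{100},\qquad n\ge SK\lambda^{100}.\tag{2.1}$$

No attempt has been made to reduce the exponent 100. The letter $C$ denotes absolute constants.

**THEOREM 1.** *Assume* (2.1). *If $S\to\infty$, $\gamma\to0$ and $\gamma\ge\lambda^2(SK/n)^{1/2}$, then*

$$R_n(K,S,\gamma)\big/(SKn)^{1/2}\longrightarrow 2^{-1/2}.$$

**THEOREM 2.** *Assume* (2.1). *If $S\to\infty$ and $\gamma\ge\lambda^2(SK/n)^{1/2}$, then*

$$R_n(K,S,\gamma)\ge(1-o(1))(SKn/2)^{1/2}.$$

**THEOREM 3.** *Assume* (2.1). *For all $S\ge1$ and $0<\gamma\le1$,*

$$R_n(K,S,\gamma)\le(1+o(1))\big((1+4\gamma)SKn/2\big)^{1/2}.$$

**THEOREM 4.** *Assume* (2.1) *with $S=1$. Then*

$$\big(\tfrac12-o(1)\big)(Kn)^{1/2}\le R_n(K,1,1)\le(1+o(1))(Kn/2)^{1/2}.$$

**COROLLARY.** *Under* (2.1), *the minimax loss $R_n(K,S,1)$ against arbitrary tables has the exact order $(SKn)^{1/2}$.*

Call nature *adaptive* if it may choose $p_t$ as a function of the earlier choices and their outcomes. The loss is then the maximum, over comparison sequences, of the expected difference of the gains. Let $R_n^*(K,S)$ be the minimax loss in this game, with no restriction on the spread.

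**THEOREM 5.** *Assume* (2.1) *and $S\to\infty$. For large $n$,*

$$R_n^*(K,S)\ge\tfrac1{25}\big(SKn\log(n/SK)\big)^{1/2}.$$

Thus $R_n^*(K,S)/R_n(K,S,1)\to\infty$ under these assumptions. No argument that is also valid against an adaptive nature could prove Theorem 3.

REMARK. For $\gamma=1$ the constants are bounded but not determined. The theorems make no claim for fixed $K$.

Theorem 1 follows from Theorems 2 and 3. The corollary follows from Theorems 2, 3 and 4, on passing to subsequences along which $S$ is bounded or tends to infinity.

The idea behind the upper bounds comes from two features of [13]. The loss depends on a strategy only through unconditional probabilities. Moreover, the game can be compared with one in which an umpire reveals all outcomes. With an umpire, one could follow the leader after giving each experiment an exponential handicap [7]. We shall see that a handicapped score need not be observed while it is negative. It can be forgotten and drawn afresh, without harm to the bound on its distribution. Most experiments can therefore be left alone most of the time.

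The scores resemble Page's cumulative sums [11]. The randomized rule by which we ration the observations is modelled on the noisy thresholds of differential privacy [4]. The lower bounds use the posterior odds of Shiryaev [12].

**3. Proof of Theorems 2 and 5.** Put $\mu=S/n$, $\nu=\lambda\mu$ and $a=\mu/(K-1)$. Nature plays $S-1$ rounds.

In each round one experiment, the *leader*, has success probability $\frac12$. Every other experiment $i$ has probability $\frac12-\Delta_t(i)$. At each step, as long as this has not yet happened in the round, with probability $\mu$ one of these $K-1$ experiments is chosen uniformly and *raised*. From that step on it has probability $\frac12+\Delta_t(i)$. After each step at which an experiment is in the raised state, the round ends with probability $\nu$. The raised experiment then becomes the leader. After the last round all probabilities are $\frac12$.

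The raising and the ends of the rounds can be drawn before the game. They determine a comparison sequence with at most $S$ stretches which is best at every step. We tell the experimenter when each round starts and which experiment leads it. This can only help him.

Fix a round, condition on the past, and number its steps $t=1,2,\dots$. Let $E_0$ refer to the law of the observations when nothing is raised. Given the observations, and given that the round is still running, let $z_t(i)$ be the odds of "$i$ is in the raised state at step $t$" against "nothing has been raised". Then $z_1(i)=a/(1-\mu)$ and

$$z_{t+1}(i)=\frac{(1-\nu)z_t(i)L_t(i)+a}{1-\mu}.\tag{3.1}$$

Here $L_t(i)$ is the likelihood ratio of the outcome if $i$ is chosen at step $t$, and 1 otherwise. Since $L_t(i)$ has conditional mean 1 under $E_0$,

$$z_t(i)\ge a,\qquad E_0z_t(i)\le a/(\nu-\mu)\le1.$$

We take $\Delta_t(i)=\Delta(z_t(i))$ for a function $\Delta$ with values in $(0,\frac14]$. If $\Delta$ is constant, the table is written down in advance. Given $\Delta$, let $L$ denote the likelihood ratio of Bernoulli$(\frac12+\Delta)$ to Bernoulli$(\frac12-\Delta)$, distributed under the latter.

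**LEMMA 1.** *Let $\varphi$ be nondecreasing and $v>0$. Suppose that for all $z>0$, with $\Delta=\Delta(z)$,*

$$z\Delta+\varphi((1-\nu)z+a)-\varphi(z)\ge v,\tag{3.2}$$

$$\Delta+E\varphi((1-\nu)zL)-\varphi(z)\ge-v.\tag{3.3}$$

*Suppose also that $E_0\varphi(z_t(i))-\varphi(a)=o(v/\mu)$ uniformly. If $S\to\infty$, every strategy has expected loss at least $(1-o(1))Knv$.*

PROOF. Let $A_t$ be the experiment chosen at step $t$. With probability $(1-\mu)^t$ nothing has been raised by that step. Hence the expected loss at step $t$ of the round is at least

$$(1-\mu)^tE_0\sum_i\Delta_t(i)\big(1_{\{A_t=i\}}+z_t(i)1_{\{A_t\ne i\}}\big),$$

the sum being over the experiments other than the leader.

Put $\Phi_t=\sum_iE_0[\varphi(z_t(i))-\varphi(a)]$, so that $0\le\Phi_t\le o(Kv/\mu)$. Apply (3.3) to the chosen experiment and (3.2) to the others. By (3.1), the last display is at least

$$(1-\mu)^t\big[(K-3)v-(\Phi_{t+1}-\Phi_t)\big].$$

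Fix $M>0$ and sum by parts. The first $M/\mu$ steps of the round cost at least $(1-e^{-M}-o(1))Kv/\mu$.

The lengths of the rounds are independent, with mean $(1+o(1))n/S$ and variance $O(n^2/S^2)$. So, for fixed $\epsilon>0$, with probability tending to one at least $(1-\epsilon)S$ rounds start before step $n-M/\mu$. Add their contributions, and let $M\to\infty$ and $\epsilon\to0$. ∎

*Proof of Theorem 2.* Take the constant $\Delta=\frac12\lambda^2(\mu K)^{1/2}$. The spread is then at most $\gamma$, and $\Delta\to0$. We have $I=-E\log L\sim8\Delta^2$. Let $\varphi(z)=\alpha\log z$ with $\alpha=\Delta/I$. Then $\alpha\Delta\to\frac18$ and $\alpha\nu=o(a^{1/2})$.

The left side of (3.3) is at least $-2\alpha\nu$. Since $\log(1+a/z)\ge a/(z+a)$, the left side of (3.2) is at least

$$z\Delta+\frac{\alpha a}{z+a}-2\alpha\nu\ \ge\ 2(\alpha\Delta a)^{1/2}-a\Delta-2\alpha\nu.$$

Both inequalities therefore hold with $v=(1-o(1))(a/2)^{1/2}$. By Jensen's inequality,

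$$E_0\varphi(z_t(i))-\varphi(a)\le\alpha\log(1/a)=O(\lambda/\Delta)=o(v/\mu).$$

Lemma 1 gives the loss $(1-o(1))(SKn/2)^{1/2}$. ∎

*Proof of Theorem 5.* Put $\Lambda=\log(n/SK)$, $v_0=(a\Lambda)^{1/2}/20$, $z_-=4v_0$ and $z_+=v_0^2/\nu$. Let

$$\Delta(z)=\min\Big(\frac14,\frac{v_0}z\Big),\qquad\varphi'(z)=\frac1{100v_0}\log^+\frac{z_+}{\max(z,z_-)}.$$

Nature can compute the odds from the past, so this defines an adaptive strategy. Since $z\varphi'(z)\le z_+/(100v_0)$,

$$\varphi(z)-\varphi((1-\nu)z)\le v_0/50.$$

If $z\ge z_-$, then $z\Delta=v_0$. Suppose $z<z_-$. By (2.1), for large $n$ we have $a\le z_-$ and $z_+/(2z_-)\ge(n/SK)^{1/4}$. Adding $a$ to the argument therefore increases $\varphi$ by at least $a\Lambda/(400v_0)=v_0$. Thus (3.2) holds with $v=0.98v_0$.

Next, $\frac13\le L\le3$, $\operatorname{Var}L\le64\Delta^2/3$ and $|\varphi''(x)|\le1/(100v_0x)$. For $z'=(1-\nu)z$, Taylor's formula gives

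$$E\varphi(z'L)\ge\varphi(z')-0.32\,z'\Delta^2/v_0\ge\varphi(z')-\Delta/3.$$

This proves (3.3). The total increase of $\varphi$ is at most $z_+/(100v_0)=o(v/\mu)$. Lemma 1 gives the loss $(0.049-o(1))(SKn\Lambda)^{1/2}$. ∎

**4. Proof of Theorem 3.** We need an auxiliary procedure. It combines the fixed share method [6] with implicit exploration [10], and we include the short proof.

A *follower* works for at most $\min(D,n)$ rounds with a list of at most $d$ experts, where $1/\delta\le d\le n$. Experts may be added between rounds. In round $t$, expert $e$ has a mean $g_t(e)\in[0,1]$ determined by the past, and the follower holds a distribution $P_t$ on the list. With probability $\delta$ the follower is *called*. It then draws $e$ from $P_t$ and sees an outcome $y\in\{0,1\}$ of mean $g_t(e)$.

**LEMMA 2.** *There is a follower such that, with probability at least $1-n^{-3}$, for every interval of rounds and every expert $e$ listed throughout it,*

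$$\sum_t\big(g_t(e)-P_t\cdot g_t\big)\le C(dD\lambda/\delta)^{1/2}.$$

PROOF. Put $\eta=(\delta\lambda/dD)^{1/2}$ and $\ell_t=1-g_t$. Let $\hat\ell_t(e)=(1-y)/(\delta P_t(e)+\eta)$ if $e$ is drawn, and $\hat\ell_t(e)=0$ otherwise. Start with the uniform distribution. After each round multiply the weights by $e^{-\eta\hat\ell_t}$ and normalize. Then raise every weight below $n^{-3}$, including that of a newcomer, to $n^{-3}$, and normalize again.

Let $Y_t=P_t\cdot(\hat\ell_t-\frac\eta2\hat\ell_t^2)$, which lies in $[0,1/\delta]$. Apply $e^{-x}\le1-x+x^2/2$ to the first normalizing factor and telescope $\log P_t(e)$ over the interval. This gives

$$\sum_tY_t-\sum_t\hat\ell_t(e)\le4\lambda/\eta.$$

The conditional mean of $Y_t$ is at least $P_t\cdot\ell_t-3\eta d/(2\delta)$. By Azuma's inequality, $\sum Y_t$ falls short of its compensator by at most $C(D\lambda)^{1/2}/\delta$.

Further, $e^{\eta/(x+\eta)}\le1+\eta/x$ for $x>0$. So the conditional mean of $e^{\eta\hat\ell_t(e)}$ is at most $1+\eta\ell_t(e)$. By Markov's inequality, $\sum(\hat\ell_t(e)-\ell_t(e))\le C\lambda/\eta$.

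For suitable $C$, each of these two statements fails with probability at most $n^{-7}$. There are at most $n^3$ choices of interval and expert. Combining the bounds proves the lemma. ∎

*The constants.* Put $\kappa=(1+4\gamma)/8$, $b=(\kappa Kn/S)^{1/2}$ and $\beta=1/b$. Our aim is to lose $b$ for each stretch, and $\kappa\beta$ for each experiment at each step. Let

$$D=\lceil\lambda n/S\rceil,\quad\delta=\lambda^{-4},\quad q=\lambda^{19}/K,\quad\rho=\beta/q,\quad N_0=(1-3\delta)/q,$$

$$X=\lambda^{14}b/K,\quad h=\lambda^{-7}b/K,\quad k=\lceil K\lambda^{-8}\rceil,\quad J=\lceil\lambda^{32}\rceil,\quad w=\lambda^{60}.$$

By (2.1), $b/K\ge\lambda^{50}/3$. For large $n$ we therefore have

$$\rho\le1\le h,\quad q\le\delta^2,\quad\rho X=\lambda^{-5},\quad\rho h=\lambda^{-26},\quad3w\lambda\le\delta/q,$$

$$KD=O(\lambda b^2),\qquad kX\ge\lambda^6b,\qquad Jh/q\ge\lambda^6b.\tag{4.1}$$

*The strategy.* Time is divided into *windows*, and everything is restarted in each window. There are two followers. The experts of $F_1$ are the $K$ experiments. The experts of $F_2$ are the rule "choose as $F_1$ would" and the experiments *promoted* so far. Let $u_t$ and $m_t$ be the success probabilities of the current distributions of $F_1$ and $F_2$.

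An experiment that has not been promoted is *on trial* and has a score, initially 0. A step consists of four operations.

(a) Every score $\le0$ is replaced by an independent variable with density $\rho e^{\rho x}$ on $x<0$. An experiment on trial is *active* if its score now exceeds $-\frac12$. Let $N$ be the number of active experiments.

(b) With probability $\min(1,e^{(N-N_0)/w})$ the step is a *cut*. All scores are lowered by $h$, and an arbitrary experiment is performed and ignored.

(c) Otherwise the step is *ordinary*, and $N<N_0$. Exactly one of the following occurs, with outcome $y$.

- With probability $\delta$, $F_1$ is called.
- With probability $\delta$, $F_2$ is called, and all scores are lowered by $(q/\delta)(y-\frac12)$.
- With probability $q$ for each active $i$, experiment $i$ is performed and its score is increased by $y-\frac12$.
- With the remaining probability, which is at least $\delta$, the step is *idle*. An experiment is chosen as $F_2$ would choose it, and the outcome is ignored.

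(d) Experiments with score $\ge X$ are promoted.

A window ends after $D$ steps, or when the game ends. It ends *early* as soon as there have been $J$ cuts or $k$ promotions.

The rounds of the followers are the ordinary steps. Sums over $t$ below run over ordinary steps only. The cuts cost at most $J=o(b)$ in each window.

Apply Lemma 2 with $d=K$ and $d=k$. The resulting bounds for $F_1$ and $F_2$ are

$$r_1=C\lambda^3b,\qquad r_2=Cb/\lambda.\tag{4.2}$$

They hold in all windows, except on an event of probability at most $2n^{-2}$. This event contributes $o(1)$ to the estimates that use (4.2), and we disregard it. On every interval within a window, and for every experiment $i$, we then have

$$\sum_t(p_t(i)-m_t)\le r_1+r_2.$$

If $i$ was promoted before the interval, the bound is $r_2$.

Write $\xi_t(i)$ for the change of the score of $i$ in operation (c). Then $|\xi_t(i)|\le\frac12$. For active $i$, its conditional mean is $q(p_t(i)-m_t)$. The conditional expected gain at an ordinary step is therefore

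$$\delta u_t+(1-\delta)m_t+E\Big[\sum_{i\text{ active}}\xi_t(i)\ \Big|\ \text{past}\Big].\tag{4.3}$$

*The shadow game.* Fix the beginning of a step, condition on the past, and fix an experiment $i$ on trial. The *shadow game for $i$* is the rest of the window, played with three changes.

1. Experiment $i$ is not counted in $N$.
2. It is never promoted.
3. At an ordinary step, a part $\delta$ of the idle probability is declared *free*. A free step is given to $i$ with probability $q/\delta$, whether or not $i$ is active. This is the only way in which $i$ receives the observations that raise or lower its own score alone.

Let $\mathcal E$ consist of everything in the shadow game except the scores of $i$ and what is done at free steps. This part of the game evolves without reference to the score of $i$. Since the table is fixed, the increments and the fresh variables of $i$ are independent given $\mathcal E$. This is the place where we use that nature does not react.

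Define an $\mathcal E$-measurable process $Z$, starting from 0. It changes by

- $(p_t(i)-\frac12)/\delta$ at a free step;
- $-(y-\frac12)/\delta$ at a call of $F_2$;
- $-h/q$ at a cut.

**LEMMA 3.** (i) *The true game and the shadow game can be coupled so that their states after operation* (a) *agree as long as $i$ is on trial, except on an event of probability at most $2J/w$.*

(ii) *If the shadow game starts at the beginning of a window, then given $\mathcal E$ the score of $i$ after each operation* (a) *has density at most $\rho$.*

(iii) *From any starting point, uniformly in $t$,*

$$P(\text{the score of $i$ after step $t$ is less than }X\mid\mathcal E)\le\exp(-\beta Z_t+o(1)).$$

PROOF. (i) An observation of an inactive experiment leaves its score nonpositive, and the score is then replaced. So the two games can separate only in operation (b). There the true probability of a cut is between 1 and $e^{1/w}$ times the shadow probability. The shadow probabilities have expected sum at most $J$. Finally, $e^{1/w}-1\le2/w$.

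(ii) The bound holds at the first step. It is preserved by adding an independent increment, and also by operation (a).

(iii) Consider the property

$$P(\text{score}\le x\mid\mathcal E)\le Me^{\rho x}\quad\text{for all real }x.\tag{4.4}$$

It holds with $M=1$ after the first operation (a), whatever the earlier score was. Operation (a) preserves it. For $x\ge0$ the left side is unchanged, and for $x<0$ it becomes $e^{\rho x}$ times its value at 0.

Adding an independent increment $\xi$ multiplies $M$ by $E[e^{-\rho\xi}\mid\mathcal E]$. At a free step this factor is

$$1+\frac q\delta\big(Ee^{-\rho(y-1/2)}-1\big)\le\exp\Big(-\frac\beta\delta\big(p_t(i)-\tfrac12\big)+\frac{\beta\rho}{4\delta}\Big).$$

At every other step it is exactly $e^{-\beta\,dZ}$, where $dZ$ is the change of $Z$. By (4.1), $\beta\rho D/\delta=O(\lambda^{-14})$ and $\rho X=o(1)$. Now take $x=X$ in (4.4). ∎

*The loss on one stretch.* Fix a comparison sequence. The ends of the windows divide its stretches into *pieces*. Let $Q$ be the number of pieces. For a piece on which the sequence equals $i$, put

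$$V=\sum_t(p_t(i)-m_t)-\frac hq\,(\text{number of cuts in the piece}).$$

**LEMMA 4.** *The sum of $V$ over all pieces has expectation at most $(1+o(1))\,b\,EQ$.*

PROOF. Condition on the past at the start of a piece. If $i$ has already been promoted, then $V\le r_2=o(b)$.

Otherwise start the shadow game for $i$. Let $\tau$ be the first step of the piece after which the score of $i$ is at least $X$. If there is none, let $\tau$ be the last step of the piece. Write $V_t$ for the partial sums of $V$ in the shadow game. If the coupling succeeds, then $V\le V_\tau+r_2$. If it fails, then $V\le r_1+r_2$, and the contribution to the expectation is $O(Jr_1/w)=o(b)$.

The process $Z_t-V_t$ is a martingale whose increments have variance at most $1/\delta$. By Doob's inequality,

$$E\max_t|Z_t-V_t|\le2(D/\delta)^{1/2}=o(b).$$

For $x>0$, let $t_x$ be the first step at which $Z\ge x$. It is determined by $\mathcal E$. The upward jumps of $Z$ are less than $1/\delta$. Hence $Z_\tau\ge x+1/\delta$ implies $\tau>t_x$, so that the score after step $t_x$ is less than $X$. By Lemma 3(iii), this has probability at most $e^{-\beta x+o(1)}$. Integration over $x$ gives

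$$EZ_\tau^+\le1/\delta+(1+o(1))b=(1+o(1))b.$$

Add the conditional bounds over the pieces that occur. ∎

*The cost of the trials.* For one window, put

$$\Xi=\sum_t\sum_{i\text{ active}}\xi_t(i).$$

Let $U$ be $h/q$ times the number of cuts in the window, and $\Gamma$ the number of promotions. Let $\ell$ be the smaller of $D$ and the number of steps remaining when the window starts.

**LEMMA 5.** *Given the past at the start of the window,*

$$E\Xi\ge E\big[(1-4\delta)U+X\Gamma\big]-(1+o(1))\kappa\beta K\ell-o(b).$$

PROOF. Put $f(x,\xi)=(x+\xi)^+-x^+-\xi1_{\{x>0\}}$. For $|\xi|\le\frac12$ we have $0\le f\le\frac12$ and $\int f(x,\xi)\,dx=\xi^2/2$. Moreover, $f$ vanishes unless the score crosses 0. With $x$ the score after operation (a),

$$\xi1_{\{x>-1/2\}}=\big[(x+\xi)^+-x^+\big]-f(x,\xi)+\xi1_{\{-1/2<x\le0\}}.$$

For experiment $i$, sum over the ordinary steps at which it is on trial, and write

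$$B_i=\sum_tf(x,\xi),\qquad W_i=-\sum_t\xi1_{\{-1/2<x\le0\}}.$$

Operation (a) does not change $x^+$. A cut lowers it by $h$ when $x>h$. Telescoping therefore gives

$$\Xi\ge X\Gamma+h\sum_{\text{cuts}}\#\{i\text{ on trial}:x_i>h\}-\sum_i(B_i+W_i).\tag{4.5}$$

We estimate the last three terms in turn.

*The cuts.* At any step, the probability of a cut with $N<N_0-3w\lambda$ is at most $n^{-3}$. Such cuts contribute $o(b)$. At every other cut, $N\ge(1-4\delta)/q$.

From $N$ we must subtract the experiments with $-\frac12<x_i\le h$. In the shadow game the times of the cuts are determined by $\mathcal E$. By Lemma 3(i) and (ii), the expected number of cuts at which a given $i$ lies in this interval is at most

$$J\rho(h+\tfrac12)+2J^2/w=O(\lambda^6).$$

Multiplied by $Kh$, this is $O(b/\lambda)$. So the second term of (4.5) has expectation at least $(1-4\delta)EU-o(b)$.

*The terms $B_i$.* At an ordinary step of the shadow game, $E\xi^2=\frac q4(1+q/\delta)$. Given $\mathcal E$, the increment is independent of the score. By Lemma 3(ii), the expectation of $B_i$ in the shadow game is at most $\frac18\beta\ell(1+q/\delta)$.

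Suppose that the coupling fails. At each later step, the score crosses 0 upwards with probability at most $\rho q=\beta$. Indeed, a nonpositive score is fresh and has density at most $\rho$. Also, whatever the state,

$$P(\xi>x)\le q1_{\{x<1/2\}}+\delta1_{\{x<q/(2\delta)\}}\qquad(x>0),$$

and the right side has integral $q$. Upward and downward crossings alternate. The remainder of $B_i$ thus has conditional expectation at most $2+\beta D$. Over all $i$, failures contribute at most $K(2J/w)(2+\beta D)=o(b)$.

*The terms $W_i$.* A score in $(-\frac12,0]$ is fresh, so it occurs with probability at most $\rho/2$ at each step. The conditional mean of $-\xi$ is then $q(m_t-p_t(i))\le q\gamma$. Hence $EW_i\le\frac12\gamma\beta\ell$.

Since $\frac18+\frac12\gamma=\kappa$, the lemma follows. ∎

*Conclusion of the proof.* Now let $\Xi$, $U$ and $\Gamma$ denote totals over all windows. Let $H$ be the number of windows that end early. There are at most $Q$ windows, and

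$$Q\le S(1+1/\lambda)+H,\qquad\sum\ell\le n+DH.$$

Put

$$G_1=\sum_t(p_t(i_t)-u_t),\qquad G_2=\sum_t(p_t(i_t)-m_t).$$

By (4.3), the loss against the comparison sequence is at most

$$E\big[\delta G_1+4\delta G_2+(1-5\delta)G_2-\Xi\big]+o(b)EQ.$$

By (4.2), the first two terms are at most $C\delta\lambda^3bQ=o(b)Q$. By Lemma 4,

$$EG_2\le EU+(1+o(1))\,b\,EQ.$$

Together with Lemma 5, this bounds the loss by

$$(1+o(1))(Sb+\kappa\beta Kn)+C\lambda b\,EH-E[\delta U+X\Gamma].$$

Each window that ends early contains $J$ cuts or $k$ promotions. So (4.1) gives $\delta U+X\Gamma\ge\lambda^2bH$, and the last two terms have a nonpositive sum for large $n$. Finally,

$$Sb+\kappa\beta Kn=2(\kappa SKn)^{1/2}.$$

All estimates are uniform in the table and in the comparison sequence. This proves Theorem 3. ∎

**5. Proof of Theorem 4.** *The upper bound.* Use the strategy of Section 4 with $S=1$ and $\kappa=\frac18$, and add one rule. An experiment is *dropped* from the trial, for the rest of the window, as soon as

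$$W_i\ge\beta n/\lambda.$$

The experimenter can compute $W_i$. A dropped experiment remains an expert of $F_1$. In the shadow game for $i$, experiment $i$ is never dropped. Lemma 3 holds as before.

The spread entered Section 4 only through the estimate of $W_i$. We now have

$$\sum_iW_i\le K(\beta n/\lambda+\tfrac12)=o(b).$$

Hence Lemma 5 holds with $\kappa=\frac18$ for all tables.

It remains to check Lemma 4 when the comparison experiment $i$ is dropped. Each piece is now a whole window. Suppose that at the moment of dropping

$$\sum_t(m_t-p_t(i))\ge n/\lambda.\tag{5.1}$$

Then $V\le-n/\lambda+r_1+r_2<0$. It therefore suffices to show that, in the shadow game, the following event has probability $O(\lambda^{-4})$: at some step before the score has reached $X$, the sum $W_i$ reaches $\beta n/\lambda$ while (5.1) fails. This event then contributes $O(\lambda^{-4}r_1)=o(b)$.

Let $T$ be the number of steps at which the score of $i$ lies in $(0,X)$ after operation (a). By Lemma 3(ii), $ET\le n\rho X$. Thus

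$$P\big(T\ge n/(2\lambda)\big)\le2\lambda^{-4}.$$

In the shadow game, neither $m_t$ nor the decision to cut depends on the fresh score of $i$. Hence $W_i$ is the sum of a martingale and of

$$q(1-e^{-\rho/2})\sum_t(m_t-p_t(i))\,1_{\{\text{the score is nonpositive before step }t\}}.$$

The factor in front is at most $\beta/2$. If (5.1) fails and $T<n/(2\lambda)$, this expression is less than $3\beta n/(4\lambda)$. The martingale must then reach $\beta n/(4\lambda)$. Its total variance is at most $\beta n$. By the maximal inequality, the probability of this is at most $16\lambda^2/(\beta n)=O(\lambda^{-48})$.

So Lemma 4 holds. The conclusion of Section 4 now gives the bound $(1+o(1))\,2(Kn/8)^{1/2}=(1+o(1))(Kn/2)^{1/2}$.

*The lower bound.* Fix $0<\epsilon<1$. Nature chooses an experiment uniformly and gives it success probability $\frac12+\Delta_t$, where

$$\Delta_t=\tfrac12\big(K/(n-t)\big)^{1/2}\quad\text{for }t\le(1-\epsilon)n,$$

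and $\Delta_t=0$ afterwards. All other probabilities are $\frac12$.

Let $E_0$ refer to the table all of whose entries are $\frac12$. Let $L_i$ be the likelihood ratio, before step $t$, of the hypothesis that $i$ is the good experiment. One experiment is performed at each step. So for $t\le(1-\epsilon)n$,

$$-E_0\sum_i\log L_i=-\tfrac12\sum_{j<t}\log(1-4\Delta_j^2)\le(1+o(1))\frac K2\log\frac n{n-t}.$$

Also, if $A_t$ is the experiment chosen at step $t$, then $E_0\log L_{A_t}\le\log E_0\sum_iL_i=\log K$.

By Jensen's inequality, the probability of missing the good experiment at step $t$ is

$$\frac1KE_0\sum_{i\ne A_t}L_i\ \ge\ \frac{K-1}K\exp\Big(\frac1{K-1}E_0\sum_{i\ne A_t}\log L_i\Big)\ \ge\ (1-o(1))\Big(\frac{n-t}n\Big)^{1/2}.$$

Each step $t\le(1-\epsilon)n$ therefore costs at least $(\frac12-o(1))(K/n)^{1/2}$. Summing over these steps and letting $\epsilon\to0$ completes the proof. ∎
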